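# The cost of passing between Gaussian regression with random design and white noise

Claude

*Autonomous unpublished manuscript*

Over a Besov ball of low smoothness, Gaussian regression with random design is not asymptotically equivalent to the white noise model. Birgé showed that even the minimax rates can differ, because the Hellinger and $\mathbb L_2$-distances are not comparable on unbounded sets. We ask how large either experiment must be in order to reproduce the other one of size $n$. We find the exact order in both directions, for balls of $B^\alpha_{p,\infty}$ with or without an $\mathbb L_\infty$-bound, whenever $\alpha<(1/2)\vee(1/p)$. The answer is not symmetric. For Hölder balls, the critical size is $n^{(2\alpha+1)/(4\alpha)}$ for producing white noise from regression, and $n^{1/(2\alpha)}/\log n$ for the converse. Removing the $\mathbb L_\infty$-bound never changes the cost of producing a regression sample. It raises the cost of producing white noise when $p\le 2$ and also, between two explicit values of $\alpha$, when $2<p<1+\sqrt2$.

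*Keywords:* Besov spaces; deficiency; Hellinger distance; random design regression; white noise model

## 1. Introduction

Results on nonparametric regression are often obtained in the white noise model and then transferred. For smooth regression functions this is legitimate, because the observations of either model can be turned into those of the other. Our subject is what remains of this possibility for rough functions.

In the regression experiment $\mathcal R_n$ one observes $n$ independent pairs $(X_i,Y_i)$, with common distribution $P_s$, where

$$Y_i=s(X_i)+\varepsilon_i,\tag{1.1}$$

$X_i$ is uniform on $[0,1]$, and $\varepsilon_i\sim\mathcal N(0,1)$ is independent of $X_i$. In the white noise experiment $\mathcal W_n$ one observes

$$\mathbb Y_z=\int_0^z s(x)\,\mathrm dx+n^{-1/2}W(z),\qquad 0\le z\le1,\tag{1.2}$$

where $W$ is a Brownian motion. Any other known variance reduces to this case by scaling. The parameter set is

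$$\mathcal S=\{s\in\mathbb L_2:\ |s|_p^\alpha\le R,\ \|s\|_\infty\le B\},\qquad |s|_p^\alpha=\sup_{x>0}x^{-\alpha}\omega(s,x)_p,$$

where $\omega(s,\cdot)_p$ is the $\mathbb L_p$-modulus of continuity, $1\le p\le\infty$, $0<R<\infty$ and $0<B\le\infty$. Two exponents will play a role:

$$r=\alpha(p\wedge2)\qquad\text{and}\qquad\beta=\alpha+\frac12-\frac1p .$$

The deficiency of an experiment $\mathcal E=(E_s)$ with respect to $\mathcal F=(F_s)$ is

$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\ \sup_{s\in\mathcal S}\ d_{TV}(\mathsf KE_s,F_s)\in[0,1],$$

where $\mathsf K$ runs over Markov kernels and $d_{TV}$ is the total variation distance (Le Cam 1986). When it is small, every procedure for $\mathcal F$ can be imitated in $\mathcal E$ with almost the same risk, for all losses with values in $[0,1]$.

Brown and Low (1996) for fixed design, and Brown *et al.* (2002) and Reiß (2008) for random design, proved that both deficiencies tend to zero on Hölder or Sobolev balls of smoothness larger than $1/2$. By embedding, this corresponds to $r>1$. Brown and Zhang (1998) showed that equivalence fails at smoothness $1/2$, and Kroll (2025) gives sharp conditions for fixed designs on spheres. For density estimation with Hölder smoothness in $(1/2,1]$, Ray and Schmidt-Hieber (2018) found the exact order of the deficiencies. All these results compare experiments of the same size. Different sizes of one and the same model are compared by Le Cam (1974), Mammen (1986) and Axelrod *et al.* (2024).

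From now on we assume that $0<r<1$. Birgé (2004) made two observations about this range. First, two given parameters are always at least as far apart, in Hellinger distance, in $\mathcal W_n$ as in $\mathcal R_n$. Second, when $B=\infty$ and $p<2$, a high and narrow spike can escape the design altogether. The minimax squared $\mathbb L_2$-risk in $\mathcal R_n$ is then at least of order $n^{-2\beta}$, which exceeds the usual rate $n^{-2\alpha/(2\alpha+1)}$ below a value $\alpha_l$ met by Baraud (2002). Both facts suggest that regression is the poorer experiment. How many more observations make up for the difference, and how much of this cost is due to unboundedness?

***Definition 1.*** *A sequence $(c_n)$ is sufficient for simulating $\mathcal F$ from $\mathcal E$ if $\delta(\mathcal E_{m_n},\mathcal F_n)\to0$ whenever $m_n/c_n\to\infty$. It is necessary if $\liminf_n\delta(\mathcal E_{\lceil\kappa c_n\rceil},\mathcal F_n)$ is positive for every $\kappa>0$ and tends to $1$ as $\kappa\to0$. If it is both, we call it the cost of the simulation.*

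The deficiency does not increase with the size of the first experiment. Hence, if $(c_n)$ is the cost, the deficiency tends to $0$ if and only if $m_n/c_n\to\infty$, and it tends to $1$ if $m_n/c_n\to0$. Theorems 1 and 2 below give the following costs.

| | $\mathcal R$ from $\mathcal W$, any $B$ | $\mathcal W$ from $\mathcal R$, $B<\infty$ | $\mathcal W$ from $\mathcal R$, $B=\infty$, $\beta>0$ |
|---|---|---|---|
| $p\le2$ | $n^{1/(\alpha p)}$ | $n^{(\alpha p+1)/(2\alpha p)}$ | $n^{1/(2\beta)}$ |
| $p>2$ | $n^{1/(2\alpha)}/\log n$ | $n^{(2\alpha+1)/(4\alpha)}$ | $n^{(2\alpha+1)/(4\alpha)}\vee n^{1/(2\beta)}$ |

On bounded balls, then, the suggestion is wrong: it is cheaper, by a power of $n$, to make white noise out of regression than the converse. On unbounded balls this remains true for $p>2$, the two costs agree for $p=2$, and their order is reversed for $p<2$. The logarithm arises because a simulator may place its design points where the Brownian path has exceptional oscillations. We do not treat the borderline case $r=1$.

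Section 2 contains the lower bounds and Section 3 the kernels, all of which are explicit. The constants implied by $\lesssim$ and $\asymp$ depend only on $\alpha,p,R$ and $B$.

## 2. Obstructions to simulation

### 2.1. Perturbations and a testing lemma

Let $\psi(x)=2[x\wedge(1-x)]_+$, so that $\int\psi=1/2$ and $\int\psi^2=1/3$. Divide $[0,1]$ into $K$ equal cells and put $\psi_k(x)=\psi(Kx-k+1)$. For $a>0$ and $v\in[-1,1]^K$, let $s_v=a\sum_kv_k\psi_k$. If at most $l$ of the $v_k$ are non-zero, then

$$\omega(s_v,x)_p\le2\|s_v\|_p\wedge x\|s_v'\|_p\le2a(l/K)^{1/p}(1\wedge Kx).$$

Since $\alpha<1$, it follows that

$$|s_v|_p^\alpha\le2aK^\alpha(l/K)^{1/p},\qquad\|s_v\|_\infty\le a.\tag{2.1}$$

In $\mathcal W_n$, the normalized integrals $\int\psi_k\,\mathrm d\mathbb Y$ are independent and sufficient for $v$. We denote them by

$$Z_k\sim\mathcal N(bv_k,1),\qquad b=a\sqrt{n/(3K)}.\tag{2.2}$$

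The standard normal distribution function $\Phi$ satisfies $2\Phi(x)-1\ge x/2$ on $[0,1]$.

Like Brown and Zhang (1998), we draw $v$ at random and try to guess it. The following lemma turns the quality of the guess into a bound on the deficiency.

**Lemma 1.** *Draw $s$ from a finitely supported prior. Let $T$ be a function of $s$ and of the observation of $\mathcal F$, with $\mathbb E[T]\ge t+D$ and $\operatorname{Var}T\le V$, where $D>0$. Given a kernel, let $\tilde T$ be the same function evaluated at the observation simulated from $\mathcal E$. Assume that, for every kernel, $\tilde T\le T'$ for some random variable $T'$ with $\mathbb E[T']\le t$ and $\operatorname{Var}T'\le V$. Then*

$$\delta(\mathcal E,\mathcal F)\ge\frac{D^2}{D^2+4V}-\mathbb P[s\notin\mathcal S].$$

***Proof.*** Under any coupling of $T$ with $(\tilde T,T')$, the difference $T-T'$ has mean at least $D$ and variance at most $4V$. By Cantelli's inequality,

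$$\mathbb P[T\ne\tilde T]\ge\mathbb P[T>T']\ge D^2/(D^2+4V).$$

For an optimal coupling, the left-hand side is the total variation distance between the laws of $T$ and $\tilde T$. This is at most $\sup_{s\in\mathcal S}d_{TV}(\mathsf KE_s,F_s)+\mathbb P[s\notin\mathcal S]$. $\square$

We shall repeatedly use the fact that the simulated observation is independent of $s$ given the observation of $\mathcal E$. Conditioning on both therefore gives the posterior distribution of $\mathcal E$.

### 2.2. Lower bounds for the cost

In the next two proofs, $\kappa>0$ is fixed, $m=\lceil\kappa c_n\rceil$ for the sequence $c_n$ under study, and $n$ is large. Implied constants do not depend on $\kappa$. When Lemma 1 is used, it is enough to show that $\mathbb P[s\notin\mathcal S]\to0$ and that $D^2/V$ has the order of a negative power of $\kappa$.

**Proposition 1.** *For simulating $\mathcal R$ from $\mathcal W$, the sequence $n^{1/r}/\log n$ is necessary if $p>2$, and $n^{1/r}$ is necessary if $p\le2$.*

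***Proof.*** Given $n$ pairs $(X_i,Y_i)$, let $\hat v_k$ be the sign of the first response observed in cell $k$, and $0$ if this cell is empty. Write $\tilde v_k$ when the pairs are simulated. In both cases below, $K/n\to\infty$. The expected number of cells occupied by a true sample is at least $n-n^2/(2K)=n(1-o(1))$.

*Case $p>2$.* Take $K=\lceil256\,m\log m\rceil$, $a=RK^{-\alpha}/2$ and independent symmetric signs $v_k$. Then $s_v\in\mathcal S$ by (2.1), and $na^2\asymp\kappa^{-2\alpha}$. Let $T=\sum_kv_k\hat v_k$.

An occupied cell contributes $\int_0^1[2\Phi(a\psi)-1]\ge a/4$ on average, so $\mathbb E[T]\ge an/8$. The law of $T$ given $v$ does not depend on $v$, and changing one pair changes $T$ by at most $4$. The Efron–Stein inequality gives $\operatorname{Var}T\le8n$.

Given the observation of $\mathcal W_m$, the $v_k$ are independent with means $e_k=\tanh(bZ_k)$, where now $b=a\sqrt{m/(3K)}$. At most $n$ of the $\tilde v_k$ are non-zero, so

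$$\tilde T\le T'=\sum_k(v_k-e_k)\tilde v_k+nb\max_k|Z_k|.$$

The sum is centred with variance at most $n$. The law of the maximum does not depend on $v$. Its mean is at most $b+\sqrt{2\log(2K)}\le\sqrt{3\log m}$, and its variance is at most $1$ by the Gaussian Poincaré inequality. Since $nb^2\to0$, we get

$$\mathbb E[T']\le an/16,\qquad\operatorname{Var}T'\le2n+2n^2b^2\le8n.$$

Lemma 1 applies with $D^2/V\asymp na^2\asymp\kappa^{-2\alpha}$.

*Case $p\le2$.* Set

$$a=B\wedge1,\quad\vartheta=\int_0^1\Phi(a\psi)>\frac12,\quad y=\sqrt{\frac{1-\vartheta}{\vartheta}},\quad\varrho=2\sqrt{\vartheta(1-\vartheta)}<1,\quad\varrho'=\frac{1+\varrho}2 .$$

Fix an integer $A$ with $\mathrm e^{-1/(6A)}>\varrho'$. Let $K=Am$ and define $\pi$ by $4\pi=[R/(2a)]^pK^{-\alpha p}$, so that $\pi n\asymp\kappa^{-\alpha p}$. Let the $v_k$ be independent, equal to $1$ and to $-1$ with probability $\pi$ each, and to $0$ otherwise. Since $\pi K\to\infty$, with probability tending to one at most $4\pi K$ of them are non-zero, and then $s_v\in\mathcal S$.

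Complete the set of occupied cells, by a fixed rule, to a set $\mathcal K$ of exactly $n$ cells, and redefine $\hat v_k=1$ on the added cells. Let

$$S=\sum_{k\in\mathcal K}w(v_k\hat v_k),\qquad w(1)=y,\quad w(-1)=1/y,\quad w(0)=0.$$

For a true sample, condition on the cells in which the $X_i$ fall. The terms of $S$ are then independent and lie in $[0,1/y]$. Their means are $2\pi\varrho$ for occupied cells and $\pi(y+1/y)$ for added cells. The expected number of added cells is $o(n)$. Hence

$$\mathbb E[S]=2\pi n(\varrho+o(1)),\qquad\operatorname{Var}S\lesssim\pi n+o(\pi^2n^2)\lesssim\pi n.$$

Given the observation of $\mathcal W_m$, the $v_k$ are independent. The posterior probabilities $p_+,p_-,p_0$ of the three values of $v_k$ satisfy, whatever $Z_k$ may be,

$$\sqrt{p_+p_-}=\frac{\pi}{1-2\pi}\,\mathrm e^{-b^2/2}p_0,\qquad b^2=\frac{a^2}{3A}.$$

For either value of $\tilde v_k$, the conditional mean of $w(v_k\tilde v_k)$ is at least $2\sqrt{p_+p_-}$ and at least $y(1-p_0)$. Use the first bound if $1-p_0\le2\pi/y$ and the second otherwise. In both cases the mean is at least $2\pi\mathrm e^{-b^2/2}(1-2\pi/y)\ge2\pi\varrho'$.

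The simulated statistic $\tilde S$ therefore has a conditional mean $\mu\ge\mu_0=2\pi n\varrho'$ and a conditional variance at most $\mu/y$. The variable $S'=\mu_0\tilde S/\mu\le\tilde S$ has mean $\mu_0$ and variance at most $\mu_0/y$. Lemma 1 applies to $T=-S$ and $T'=-S'$, with $D\asymp V\asymp\pi n\asymp\kappa^{-\alpha p}$. $\square$

**Proposition 2.** *For simulating $\mathcal W$ from $\mathcal R$, the sequence $n^{(1+r)/(2r)}$ is necessary. If $B=\infty$ and $0<\beta<1/2$, so is $n^{1/(2\beta)}$. If $B=\infty$ and $\beta\le0$, then $\inf_m\delta(\mathcal R_m,\mathcal W_n)\to1$.*

***Proof.*** For the first claim take $K=\lceil108\,m^2/n\rceil$, so that $K/m\to\infty$. If $p\ge2$, let $l=K$ and $a=RK^{-\alpha}/2$. If $p<2$, let $a=B\wedge1$ and $l=\lfloor[R/(2a)]^pK^{1-\alpha p}\rfloor$. In both cases $a^2l/K\asymp K^{-r}$. Let $v_1,\dots,v_l$ be independent symmetric signs and let the other $v_k$ vanish. Then $s_v\in\mathcal S$.

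With the notation (2.2), the statistic $T=\sum_{k\le l}v_k\operatorname{sign}(Z_k)$ satisfies

$$\mathbb E[T]\ge lb/2\ge3aml/K,\qquad\operatorname{Var}T\le l.$$

Given the observation of $\mathcal R_m$, the signs are independent with means $e_k=\tanh\big(a\sum_iY_i\psi_k(X_i)\big)$. If $\tilde Z_k$ are the simulated coefficients, then

$$\tilde T\le T'=\sum_{k\le l}(v_k-e_k)\operatorname{sign}(\tilde Z_k)+a\sum_{i\le m}|Y_i|\mathbb 1_{\{X_i\le l/K\}}.$$

The first term is centred with variance at most $l$. The second is a sum of independent variables, since the law of $(X_i,|Y_i|)_{i\le m}$ does not depend on $v$. Its mean is at most $2aml/K$ and its variance at most $2a^2ml/K\le l$. Lemma 1 applies with $D=aml/K$ and $V=4l$, and

$$D^2/V\asymp na^2l/K\asymp n^{1+r}m^{-2r}\asymp\kappa^{-2r}.$$

The other claims use the spike of Birgé (2004), with several heights. Let $a=RK^{1/p-\alpha}/2$ and $s=av_1\psi_1$, with $v_1$ uniform on $\{1/N,2/N,\dots,1\}$. In $\mathcal W_n$, the value nearest to $Z_1/b$ is correct with probability $1-2(1-1/N)\Phi(-b/(2N))$. In $\mathcal R_m$, the first cell is occupied with probability at most $m/K$, so no guess is correct with probability above $1/N+m/K$. Thus

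$$\delta(\mathcal R_m,\mathcal W_n)\ge\Big(1-\frac1N\Big)\Big[2\Phi\Big(\frac b{2N}\Big)-1\Big]-\frac mK,\qquad b=R\sqrt{\frac n{12}}\,K^{-\beta}.$$

If $0<\beta<1/2$, take $K=Am$ with $A$ an integer, so that $b\to R(A\kappa)^{-\beta}/\sqrt{12}$. For $N=2$ and $A$ large, the limit of the bound is positive because $A^{-\beta}$ dominates $1/A$. Letting $\kappa\to0$, and then $A,N\to\infty$, gives the limit $1$. If $\beta\le0$, let $K$, then $n$, then $N$ tend to infinity. $\square$

## 3. Upper bounds for the deficiency

Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$ and $\langle f\rangle_I$ the average of $f$ on $I$. Let $\Pi_jf$ be equal to $\langle f\rangle_I$ on each $I\in\mathcal D_j$. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on its right half and $0$ elsewhere. With $\theta_I(f)=\langle\chi_If\rangle_I$, we have

$$\Delta_jf=\Pi_{j+1}f-\Pi_jf=\sum_{I\in\mathcal D_j}\theta_I(f)\chi_I,\qquad\|\Delta_jf\|_p\le\|f-\Pi_jf\|_p .$$

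Observing $\mathcal W_n$ amounts to observing its independent Haar coefficients

$$Z_*\sim\mathcal N\Big(\sqrt n\int s,\,1\Big),\qquad Z_I\sim\mathcal N\big(\sqrt{n2^{-j}}\,\theta_I(s),\,1\big),\quad I\in\mathcal D_j,\ j\ge0.\tag{3.1}$$

For $p<\infty$, Jensen's inequality gives

$$\|s-\Pi_js\|_p^p\le2^j\sum_{I\in\mathcal D_j}\iint_{I^2}|s(x)-s(y)|^p\,\mathrm dx\,\mathrm dy\le2\,\omega(s,2^{-j})_p^p .$$

The case $p=\infty$ is immediate, and so, uniformly on $\mathcal S$,

$$\|s-\Pi_js\|_p\lesssim2^{-j\alpha},\qquad j\ge0.\tag{3.2}$$

This is the only smoothness property we shall use. It remains true if $p$ is decreased.

The squared Hellinger distance $h^2(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ is convex, subadditive on products and not increased by kernels. It satisfies $h^2\le d_{TV}\le\sqrt2\,h$. By formula (2.2) of Birgé (2004),

$$h^2(P_t,P_u)=\int_0^1\big[1-\mathrm e^{-(t-u)^2/8}\big]\le\int_0^11\wedge(t-u)^2 .\tag{3.3}$$

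If $f$ and $g$ are densities with respect to a probability $\nu$, then

$$h^2(f\nu,g\nu)\le2\int(f-g)^2\,\mathrm d\nu+\nu(g<1/4).\tag{3.4}$$

Indeed, $(\sqrt f-\sqrt g)^2$ is at most $4(f-g)^2$ where $g\ge1/4$, and at most $1+(f-g)^2$ everywhere. Finally, for a standard Gaussian vector $Z$ and a vector $b$ with Euclidean norm $|b|\le1$,

$$\mathbb E\Big[\big(\mathrm e^{b\cdot Z-|b|^2/2}-1-b\cdot Z\big)^2\Big]=\mathrm e^{|b|^2}-1-|b|^2\le|b|^4 .\tag{3.5}$$

### 3.1. From white noise to regression

Averaging $\mathcal W_m$ over intervals of length $1/m$ gives responses with the right variance, and for $p\le2$ nothing better can be done. For $p>2$ we can reach intervals of length $1/(m\log m)$ by choosing the design from the data. The largest of $N$ Gaussian variables amplifies a weak signal by a factor of order $\sqrt{\log N}$, an effect used for another purpose by Hadar and Shayevitz (2019).

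**Theorem 1.** *Let $0<r<1$ and $0<B\le\infty$. The cost of simulating $\mathcal R$ from $\mathcal W$ is $n^{1/(\alpha p)}$ if $p\le2$, and $n^{1/(2\alpha)}/\log n$ if $p>2$.*

***Proof.*** By Proposition 1, only sufficiency remains. We may assume $p\le4$. Choose $c>0$ with $1+2c<1/r$, so that $m=m_n\ge n^{1+2c}$ for large $n$. Fix an integer $k>1/c$ and put $m'=m/k$. If $p\le2$, let $\eta=0$. If $p>2$, choose $\eta>0$ with $(1-\eta)(1+2c)>1+c$ and $5\eta<\alpha(p-2)$. Let $2^J$ be the largest power of $2$ not exceeding $(m')^{1-\eta}$. Then $2^J\ge n^{1+c}$ for large $n$.

*Reduction to one pair.* Let $W_1,\dots,W_k$ be independent auxiliary Brownian motions with average $\overline W$. The processes $\mathbb Y+\sqrt{k/m}\,(W_l-\overline W)$, $1\le l\le k$, are independent observations of $\mathcal W_{m'}$. Draw $I_1,\dots,I_n$ independently and uniformly from $\mathcal D_J$. To the $l$th occurrence of an interval, attach the increments of the $l$th process on it. This fails only if some interval occurs more than $k$ times, which has probability at most $n^{k+1}2^{-Jk}\to0$.

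Up to this error we have $n$ independent copies of a uniform $I\in\mathcal D_J$ together with an observation of $\mathcal W_{m'}$ on $I$. It suffices to turn one copy into a pair $(X,Y)$ whose law $\tilde P_s$ satisfies $h^2(\tilde P_s,P_s)=o(1/n)$ uniformly in $s$. The total increment on $I$ provides a variable $U\sim\mathcal N(\langle s\rangle_I,2^J/m')$.

*Case $p\le2$.* Take $X$ uniform on $I$, and obtain $Y$ by adding to $U$ an independent centred Gaussian variable of variance $1-2^J/m'$. Then $\tilde P_s=P_{\Pi_Js}$. By (3.3) and (3.2),

$$h^2(\tilde P_s,P_s)\le\|s-\Pi_Js\|_p^p\lesssim m^{-\alpha p}=o(1/n).$$

*Case $p>2$: the kernel.* Define $L$ by $2^L\le m'\log m'<2^{L+1}$, so that $L-J\asymp\log m$. For $J\le j<L$ put $\tau_j=\sqrt{m'2^{-j}}$. For the $2^{j-J}$ intervals $A\in\mathcal D_j$ contained in $I$, we observe $Z_A\sim\mathcal N(b_A,1)$ with $b_A=\tau_j\theta_A(s)$. These variables are independent of each other and of $U$.

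Let $a_j\asymp\sqrt{1+j-J}$ be the expected maximum of the absolute values of $2^{j-J}$ independent standard normal variables. Let $(w_j)_{J\le j<L}$ be the probability vector proportional to $2^{-(L-j)/8}$, and put $G_j=w_j\tau_ja_j$. Since $(1+j-J)(L-j)\ge L-J$,

$$G_j^2\gtrsim2^{3(L-j)/4}\,\frac{1+j-J}{L-J}\ge\frac{2^{3(L-j)/4}}{L-j}\gtrsim2^{(L-j)/2}.\tag{3.6}$$

Let $c_j(\xi)$ be the point of $[-1,1]$ nearest to $2\xi/G_j$. The kernel proceeds as follows.

1. Draw $\xi\sim\mathcal N(0,1/2)$ and, independently, a level $j$ with probability $w_j$.
2. Among the intervals $A\subset I$ of level $j$, select the one with the largest $|Z_A|$.
3. Draw $X$ in $A$ with density $2^j\big[1+c_j(\xi)\operatorname{sign}(Z_A)\chi_A(x)\big]$.
4. Obtain $Y$ by adding to $U+\xi$ an independent centred Gaussian variable of variance $1/2-2^J/m'$.

*Case $p>2$: the error.* Let $u=\Pi_Ls-\Pi_Js$. If, given $I$, the point $X$ were uniform and $\xi$ given $X$ were $\mathcal N(u(X),1/2)$, then $(X,Y)$ would have law $P_{\Pi_Ls}$. Let $h_I$ be the Hellinger distance between this ideal law of $(X,\xi)$ and the actual one.

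Let $\nu$ be the product of the uniform law on $I$ and $\mathcal N(0,1/2)$. It is the law of $(X,\xi)$ when the vector $b=(b_A)$ vanishes, a case we indicate by the subscript $0$. The ideal and actual densities with respect to $\nu$ are

$$g=\mathrm e^{2\xi u(x)-u^2(x)},\qquad f=\mathbb E_0\big[\mathrm e^{b\cdot Z-|b|^2/2}\,\big|\,X=x,\ \xi\big].$$

Given $j$, $\xi$ and $Z$, the density of $X$ with respect to the uniform law on $I$, at a point $x\in A\in\mathcal D_j$, is

$$2^{j-J}\,\mathbb 1_{\{A\text{ is selected}\}}\big[1+c_j(\xi)\operatorname{sign}(Z_A)\chi_A(x)\big].$$

Multiply this by $Z_{A'}$ and integrate over a standard Gaussian $Z$. By symmetry the result is $0$ if $A'\ne A$, and it is $a_jc_j(\xi)\chi_A(x)$ if $A'=A$. Therefore

$$\ell(x,\xi):=\mathbb E_0[b\cdot Z\mid X=x,\ \xi]=\sum_{J\le j<L}G_jc_j(\xi)\,\Delta_js(x).$$

The functions $\Delta_js$ are orthogonal on $I$ and add up to $u$. Using $(z-G)_+^2\le z^6/G^4$ for $z\ge0$, and then (3.6), we get

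$$\int(\ell-2\xi u)^2\,\mathrm d\nu=\sum_j\langle(\Delta_js)^2\rangle_I\,\mathbb E\big[(2|\xi|-G_j)_+^2\big]\lesssim\sum_j2^{j-L}\langle(\Delta_js)^2\rangle_I .$$

It remains to bound the non-linear terms. Put $N=2^{L-J}$ and $\rho=\sup_I|u|$. Then $|b|^2=m'\int_Iu^2\le N\rho^2$. Also $\rho^p\le N\langle|u|^p\rangle_I$, because $u$ is constant on each of $N$ equal parts of $I$.

Suppose that $N\rho^2\le1$. By (3.5) and the conditional Jensen inequality,

$$\int(f-1-\ell)^2\,\mathrm d\nu\le|b|^4,\qquad\int(g-1-2\xi u)^2\,\mathrm d\nu\le4\rho^4 .$$

Moreover $\nu(g<1/4)\lesssim\int(g-1)^4\,\mathrm d\nu\lesssim\rho^4$. All three quantities are $\lesssim(N\rho^2)^{p/2}$, and we can apply (3.4). If instead $N\rho^2>1$, then $h_I^2\le1\le(N\rho^2)^{p/2}$. In both cases

$$h_I^2\lesssim N^3\langle|u|^p\rangle_I+\sum_{J\le j<L}2^{j-L}\langle(\Delta_js)^2\rangle_I .$$

We average over $I$, and use (3.3) to pass from $\Pi_Ls$ to $s$. Since $2\alpha<1$ and $\alpha p<2$, (3.2) gives

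$$h^2(\tilde P_s,P_s)\lesssim N^32^{-J\alpha p}+2^{-2L\alpha}\le N^52^{-L\alpha p}+2^{-2L\alpha}.$$

Now $N\asymp m^\eta\log m$ and $5\eta<\alpha(p-2)$, so the last term dominates. It is of order $(m\log m)^{-2\alpha}=o(1/n)$. $\square$

### 3.2. From regression to white noise

In this direction we must produce about $m^2/n$ informative Haar coefficients from $m$ observations, so most of the corresponding intervals contain no design point. This is possible because the design is not disclosed: the occupied intervals can exaggerate their signal on behalf of the empty ones.

We work coefficient by coefficient, as Brown *et al.* (2002) do, and we use Poissonization and a preliminary estimator, as in Nussbaum (1996). Random sign changes are the device of Azzalini (1985) for generating skewed densities. Here they serve a purpose similar to that of the rejection kernels of Brennan *et al.* (2018).

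**Lemma 2.** *Let $2\le p\le4$, let $\zeta$ be centred and let $Z\sim\mathcal N(0,1)$ be independent of $\zeta$. The squared Hellinger distance between the laws of $\zeta+Z$ and $Z$ is at most $4\,\mathbb E|\zeta|^p$.*

***Proof.*** Let $\zeta'=\zeta\mathbb 1_{\{|\zeta|\le1\}}$. The squared distance between $\zeta+Z$ and $\zeta'+Z$ is at most $\mathbb P[|\zeta|>1]\le\mathbb E|\zeta|^p$. If $\zeta''$ is an independent copy of $\zeta'$, the $\chi^2$-divergence of $\zeta'+Z$ from $Z$ is

$$\mathbb E[\mathrm e^{\zeta'\zeta''}]-1\le(\mathbb E\zeta')^2+(\mathbb E\zeta'^2)^2\le\mathbb E[\zeta^2\mathbb 1_{\{|\zeta|>1\}}]+\mathbb E[\zeta'^4]\le\mathbb E|\zeta|^p .$$

This also bounds the squared Hellinger distance, and the triangle inequality concludes. $\square$

**Proposition 3.** *On any parameter set satisfying (3.2) with $2\le p\le4$ and $0<\alpha<1/p$,*

$$\delta^2(\mathcal R_m,\mathcal W_n)\lesssim n^{1+2\alpha}m^{-4\alpha}+nm^{-2\beta}.$$

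*If the set is bounded in $\mathbb L_\infty$, the second term can be omitted.*

***Proof.*** Denote the right-hand side by $\Gamma$. We may assume that $\Gamma$ is smaller than a suitable constant. Since $\Gamma\ge(n/m)^{4\alpha}$, the ratio $n/m$ is then small. Also $m^{-2}\le\Gamma$, so events of probability $O(1/m)$ can be ignored.

*Step 1: splitting the sample.* Note that $0<\beta<1/2$, and fix $0<\eta<(1-2\beta)\wedge\alpha\wedge(1/4)$. Let $M=2^J\asymp m$ be the largest power of $2$ such that $[2+3/(1-2^{-\eta})]M\le m/2$. Define $L\ge J$ by $2^L\le M^2/n<2^{L+1}$, so that $n2^{-2L\alpha}\lesssim\Gamma$. For $0\le j<L$ and $I\in\mathcal D_j$, set

$$m_j=M2^{-\eta[|j-J|\wedge(L-j)]},\qquad q_j=m_j2^{-j},\qquad\tau_j=\sqrt{n2^{-j}},\qquad b_I=\tau_j\theta_I(s).$$

A Poisson variable with mean $m/2$ exceeds $m$ with probability at most $2/m$. By random splitting we may therefore assume that we have the following independent Poisson samples from $P_s$:

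- one of mean size $m_j$ for each level $j<L$;
- one of mean size $m_0$ for the coefficient $Z_*$;
- a preliminary sample of mean size $M$.

We shall build a substitute $\hat Z_I$ for each coefficient (3.1). It uses only the points of the sample of its own level that fall in $I$, fresh randomness, and possibly the preliminary sample. Given the preliminary sample, the substitutes are thus independent. If $h_I$ is the Hellinger distance between the conditional law of $\hat Z_I$ and the law of $Z_I$, it suffices to prove that $\mathbb E\sum h_I^2\lesssim\Gamma$, with $Z_*$ included in the sum.

For $j\ge L$ we take $\hat Z_I\sim\mathcal N(0,1)$. These levels contribute at most $n\|s-\Pi_Ls\|_2^2/8\lesssim\Gamma$.

*Step 2: the levels $j<J$.* Here $q_j\ge1$. Let $k=\lceil q_j/4\rceil$ and let $F$ be the event that each half of $I$ contains at least $k$ points. By Chernoff's bound, $\pi_j=\mathbb P[F]\ge(1-\mathrm e^{-q_j/16})^2$. On $F$, choose $k$ points at random in each half, and let $V$ be half the difference between the left and right mean responses. Define $\hat Z_I$ by adding to $\tau_j\pi_j^{-1}V\mathbb 1_F$ a centred Gaussian variable of variance $1-\mathbb 1_F\tau_j^2/(2k\pi_j^2)$. This variance is positive, because

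$$\tau_j^2/(2k\pi_j^2)\lesssim n/m_j\le nM^{\eta-1}\le nM^{-2\beta}\lesssim\Gamma .$$

Then $\hat Z_I$ is the sum of $b_I+\zeta$ and an independent standard normal variable, where

$$\zeta=\tau_j\pi_j^{-1}\mathbb 1_F\,[V_0-\theta_I(s)]+\tau_j\theta_I(s)\,[\pi_j^{-1}\mathbb 1_F-1]$$

and $V_0$ is $V$ computed without the errors. Given $F$, the variable $V_0$ is an average of $k$ independent copies of $[s(X)-s(X')]/2$, with $X$ and $X'$ uniform on the two halves of $I$. These have mean $\theta_I(s)$, so $\zeta$ is centred.

Apply the Marcinkiewicz–Zygmund inequality to the first term of $\zeta$. For the second, use $\mathbb E|\pi_j^{-1}\mathbb 1_F-1|^p\lesssim1-\pi_j\lesssim q_j^{-p/2}$. This gives

$$\mathbb E|\zeta|^p\lesssim(n/m_j)^{p/2}\,\langle|s-\Pi_js|^p\rangle_I .$$

Since $\eta p/2<1-\alpha p$, Lemma 2 and (3.2) yield

$$\sum_{j<J}\sum_{I\in\mathcal D_j}h_I^2\lesssim\sum_{j<J}(n/m_j)^{p/2}\,2^{j(1-\alpha p)}\lesssim(nM^{-2\beta})^{p/2}\lesssim\Gamma.\tag{3.7}$$

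The coefficient $Z_*$ is handled in the same way, using the mean of $k$ responses on $[0,1]$. It obeys the bound obtained for $j=0$.

*Step 3: the preliminary estimator.* We may condition on the preliminary sample being non-empty. For $I\in\mathcal D_J$, take the smallest dyadic interval which contains $I$ and at least one point of this sample. Choose one such point $(X',Y')$ at random and set $t=Y'$ on $I$. Then $u=s-t$ can be written as $u_1-\varepsilon'$, where $u_1=s-s(X')$ on $I$, and $\varepsilon'$ is constant on $I$ and standard normal.

The chosen interval has length $2^{i-J}$ with probability $\lesssim\exp(-2^{i-1})$. In that case the density of $X'$ is at most twice the uniform density on this interval. Hence

$$\mathbb E\|u_1\|_p^p\lesssim\sum_{i=0}^J\exp(-2^{i-1})\,\|s-\Pi_{J-i}s\|_p^p\lesssim M^{-\alpha p}.\tag{3.8}$$

*Step 4: the levels $J\le j<L$.* Here $q_j\le1$. An interval $I\in\mathcal D_j$ is occupied with probability $\pi_j=1-\mathrm e^{-q_j}\in[q_j/2,\,3/4]$. Put

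$$\lambda_j=\tau_j/\pi_j\le2\sqrt{n2^j}/m_j .$$

Draw $Z\sim\mathcal N(0,1)$. If $I$ is empty, set $\hat Z_I=Z$. Otherwise choose one of its points $(X,Y)$ at random, and set $\hat Z_I=\pm Z$ with probabilities

$$\tfrac12\big[1\pm\sin\big(\lambda_jZ\chi_I(X)[Y-t(X)]\big)\big].$$

Integrating over the error and over $X$, we find that, given $t$, the density of $\hat Z_I$ with respect to $\nu=\mathcal N(0,1)$ is

$$g_I(z)=1+\pi_j\,\mathrm e^{-\lambda_j^2z^2/2}\,\theta_I\big(\sin(\lambda_jzu)\big)\ge1/4 .$$

Since $t$ is constant on $I$, we have $b_I=\tau_j\theta_I(u)$. Therefore

$$g_I(z)=1+b_Iz+\tau_j\theta_I(\Psi_z\circ u),\qquad\Psi_z(y)=\lambda_j^{-1}\mathrm e^{-\lambda_j^2z^2/2}\sin(\lambda_jzy)-zy .$$

Using (3.4) and (3.5) if $|b_I|\le1$, and $h_I^2\le1$ otherwise, we get

$$h_I^2\lesssim|b_I|^p+\tau_j^2\int\theta_I(\Psi_z\circ u)^2\,\mathrm d\nu(z).\tag{3.9}$$

The first terms add up to at most

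$$\sum_{j\ge J}\tau_j^p\,2^j\|\Delta_js\|_p^p\lesssim\sum_{j\ge J}(n2^{-2j\beta})^{p/2}\lesssim(nM^{-2\beta})^{p/2}\lesssim\Gamma.\tag{3.10}$$

For the second terms, observe that

$$|\Psi_z'(y)|=|z|\,\big|1-\mathrm e^{-\lambda_j^2z^2/2}\cos(\lambda_jzy)\big|\le2(1+|z|^3)\big[1\wedge\lambda_j^2(1+y^2)\big].$$

Subtracting the constant $\Psi_z(\langle u\rangle_I)$ does not change $\theta_I(\Psi_z\circ u)$, and $u-\Pi_ju=s-\Pi_js$. By the mean value theorem, the second terms of (3.9) at level $j$ add up to at most a constant times

$$n\int_0^1(s-\Pi_js)^2H_j^2,\qquad H_j=1\wedge\lambda_j^2\big[1+u^2+(\Pi_ju)^2\big].\tag{3.11}$$

Since $1\wedge y^4\le y^{p-2}$ for $y\ge0$,

$$H_j^2\lesssim\lambda_j^4(1+\varepsilon'^4)+\lambda_j^{p-2}\big(|u_1|+|\Pi_ju_1|\big)^{p-2}.$$

By Hölder's inequality, (3.2) and (3.8), the expectation of (3.11) is at most a constant times

$$n2^{-2j\alpha}\lambda_j^4+n2^{-2j\alpha}(\lambda_jM^{-\alpha})^{p-2}.\tag{3.12}$$

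We sum the first term of (3.12) using $m_j\ge M2^{-\eta(L-j)}$. This gives $\lambda_j^2\lesssim2^{-(1-2\eta)(L-j)}$. As $2-4\eta>2\alpha$, the sum is $\lesssim n2^{-2L\alpha}\lesssim\Gamma$.

If $p=2$, the second term sums to $\lesssim nM^{-2\alpha}=nM^{-2\beta}\lesssim\Gamma$. If $p>2$, we use $m_j\ge M2^{-\eta(j-J)}$ to bound it by a constant times $2^{\eta(p-2)(j-J)}d_j$, where

$$d_j=n2^{-2j\alpha}\big(\sqrt{n2^j}\,M^{-1-\alpha}\big)^{p-2}.$$

At the two ends of the range, since $2^{L-J}\le M$,

$$d_J=(nM^{-2\beta})^{p/2}\lesssim\Gamma,\qquad d_L\lesssim\Gamma M^{-\alpha(p-2)}\le\Gamma\,2^{-\alpha(p-2)(L-J)}.$$

The sequence $(d_j)$ is geometric, so $d_j\lesssim\Gamma\,2^{-\alpha(p-2)(j-J)}$ for all $J\le j\le L$. Because $\eta<\alpha$, the sum is again $\lesssim\Gamma$. This proves the first assertion.

*Step 5: bounded sets.* Now let $\Gamma=n^{1+2\alpha}m^{-4\alpha}$ and $\|s\|_\infty\le B$. Since

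$$\|s-\Pi_js\|_4^4\le4B^2\|s-\Pi_js\|_2^2,$$

property (3.2) also holds with $(\alpha/2,4)$ in place of $(\alpha,p)$. For this pair $\beta$ becomes $\beta'=\alpha/2+1/4<1/2$, and

$$(nM^{-2\beta'})^2=n^2M^{-1-2\alpha}\le n^{1+2\alpha}M^{-4\alpha}\lesssim\Gamma .$$

Choose $0<\eta<(1-2\beta')\wedge(1/4)$, and use the new pair in Step 2, (3.9) and (3.10). Replace Step 3 by $t=0$. Then $H_j\lesssim\lambda_j^2$ in (3.11), so only the first term of (3.12), with the original $\alpha$, is present. $\square$

**Theorem 2.** *Let $0<r<1$. The cost of simulating $\mathcal W$ from $\mathcal R$ is*

$$n^{(1+r)/(2r)}\quad\text{if }B<\infty,\qquad\qquad n^{(1+r)/(2r)}\vee n^{1/(2\beta)}\quad\text{if }B=\infty\text{ and }\beta>0 .$$

*If $B=\infty$ and $\beta\le0$, then $\delta(\mathcal R_{m_n},\mathcal W_n)\to1$ for every sequence $(m_n)$.*

***Proof.*** The lower bounds are in Proposition 2, since the term $n^{1/(2\beta)}$ can dominate only if $\beta<1/2$.

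If $B<\infty$, then (3.2) holds with $(r/2,2)$ in place of $(\alpha,p)$. For $p<2$ this follows from $\|s-\Pi_js\|_2^2\le(2B)^{2-p}\|s-\Pi_js\|_p^p$. Proposition 3 then gives $\delta^2\lesssim n^{1+r}m^{-2r}$.

If $B=\infty$ and $p\le2$, then $\|\Delta_js\|_2\le2^{j(1/p-1/2)}\|\Delta_js\|_p\lesssim2^{-j\beta}$. Hence (3.2) holds with $(\beta,2)$, and $\beta<1/2$. Proposition 3 gives $\delta^2\lesssim nm^{-2\beta}$ for $m\ge n$.

If $B=\infty$ and $p>2$, then $\alpha<1/2$. The number

$$p^*=\frac{4\alpha+2}{4\alpha^2+1}$$

lies in $(2,1+\sqrt2\,]$. It satisfies $\alpha p^*<1$ and $2\alpha+1-2/p^*=4\alpha/(2\alpha+1)$. Proposition 3, applied with $p\wedge p^*$ in place of $p$, gives the result. $\square$

***The role of boundedness.*** For $p\le2$ we have $2\beta\le r<1$, so removing the $\mathbb L_\infty$-bound always raises the cost in Theorem 2. For $p>2$ it does so exactly when $p<p^*$, that is, when $p<1+\sqrt2$ and

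$$\Big|\alpha-\frac1{2p}\Big|<\frac12\sqrt{\Big(1+\frac1p\Big)^2-2}.$$

These limits are relatives of Baraud's value $\alpha_l$. For $B=\infty$ and $\beta>0$, Theorem 2 says that $\delta(\mathcal R_m,\mathcal W_n)\to0$ if and only if

$$n\Big[\big(m^{-2\alpha/(2\alpha+1)}\big)^2+m^{-2\beta}\Big]\to0,$$

the second term being the larger one when $p\le2$. At $\alpha_l$, Birgé's rate $m^{-2\beta}$ overtakes the usual rate of estimation. At the new limits it overtakes the square of that rate. The distortion between the two distances thus affects simulation on a larger range than the one where it affects estimation.

***Comparison with fixed designs.*** Consider a Hölder ball with $\alpha<1/2$ and any $m$ fixed design points. They miss the interiors of at least $m$ out of $2m$ equal cells. By (2.1), some $s\in\mathcal S$ with $\|s\|_2\asymp m^{-\alpha}$ then gives the same observations as $s=0$. Simulating $\mathcal W_n$ from a fixed design therefore requires $m/n^{1/(2\alpha)}\to\infty$. For $\alpha=1/4$, every fixed design needs far more than $n^2$ observations, whereas a random design succeeds as soon as $m/n^{3/2}\to\infty$.
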